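# Contraction Time of Random Consensus Matrices: Sharp Bounds From the Relaxation and Connectivity Times

Claude

*Autonomous unpublished manuscript*

**Abstract**—Matei and Baras bounded the error of the consensus-based distributed subgradient method in terms of $m/(1-\eta_m)$, where $\eta_m$ is the expected spectral-norm distance between a product of $m$ random consensus matrices and the averaging matrix. We study the minimum $\tau$ of this ratio over $m$, for i.i.d. symmetric stochastic $N\times N$ matrices whose diagonal and nonzero entries are bounded below by a fixed small constant. Up to a constant factor, $\tau$ is at least the relaxation time $T_r$ of the mean matrix and at least the median time $T_c$ at which the union of the communication graphs becomes connected. We determine by how much it can exceed both. The worst-case ratio $\tau/\max\{T_r,T_c\}$ has order $(\ln N)^{1/3}$ when a bounded number of agents communicate at each step, as in randomized gossip. It has order $(\ln N)^{2/3}$ when each step consists of independent updates of bounded size, as with independent link failures. With no such restriction it has order $\ln N$. The matching examples, given for large even $N$, are rings with shortcuts. As an application, we obtain error bounds for the subgradient method that hold for all costs with bounded subgradients simultaneously.

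**Index Terms**—Consensus, distributed optimization, gossip algorithms, products of random matrices, random graphs.

## I. INTRODUCTION

Distributed optimization algorithms, such as the subgradient method of [14], alternate local descent steps with averaging among neighbors. When the topology varies in time, a single averaging step need not reduce the disagreement, and the analysis is carried out over windows of $m$ steps. A common hypothesis is that the product of the consensus matrices over a window contracts every disagreement vector (see, for example, [13]). For independent and identically distributed (i.i.d.) topologies, Matei and Baras [9] measured this contraction by an expected norm $\eta_m$ and obtained error bounds that scale with $m/(1-\eta_m)$. They minimized this ratio over $m$ numerically on small networks. Since $\eta_m$ is hard to compute, they also proposed a surrogate: the probability that the graphs in a window have a connected union.

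Let $\tau$ be the minimum of $m/(1-\eta_m)$. There are two evident reasons for $\tau$ to be large. The mean matrix may have a long relaxation time $T_r$, or the union of the graphs may need a long time $T_c$ to become connected. *We ask how much longer contraction can take once both of these times have passed.*

For an initial vector fixed in advance, the mean-square contraction time is of order $T_r$ [2], [11], and mean-square contraction underlies later analyses of distributed gradient methods such as [8]. The norm is a stronger requirement, since the worst vector is selected after the graphs are drawn. The best general estimate we know of follows by summing the mean-square bound over a basis, and is $\tau=O(T_r\ln N)$. On finite-dimensional geometries such as tori, the estimates of [15] remove the logarithm. The large deviation rate of the norm was identified in [1], for fixed $N$ and $m\to\infty$. General concentration inequalities for matrix products are given in [6], and sums of sampled Laplacians are controlled through effective resistances in [16]. To our knowledge, the dependence of $\tau$ on the pair $(T_r,T_c)$ has not been determined.

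We show that, for independent updates of bounded size with weights bounded below,

$$\tau=O\Big(T_r+T_c+(T_r^2T_c\ln N)^{1/3}+(T_r\ln N)^{2/3}\Big),$$

and that all four terms are needed. The last term can be dropped when only a bounded number of agents communicate at each step. Our examples exhibit a third obstruction to contraction: a rare region that stays connected to the network but temporarily loses its long-range links. This mechanism is familiar from trapping problems [3] and from the spectra of static small-world graphs [10]. Rare arcs of a ring are also used in [4], where the randomness of interest lies in the initial values. The main work here is to prove that no network satisfying our assumptions does worse.

*Notations:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $X'$ for the transpose, and $\preceq$ for the semidefinite order. The vectors $e_v$ form the standard basis, $\mathbb 1$ is the all-ones vector, $J=\mathbb 1\mathbb 1'/N$, and $x_+=\max\{x,0\}$. The relation $x\asymp y$ means that $x/y$ is bounded above and below by positive constants.

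*Paper Structure:* Section II describes the model. Section III develops the estimates needed for the upper bound. Section IV proves that bound and its sharpness. Section V applies the results to the subgradient method.

## II. PROBLEM FORMULATION

### A. Communication Model

Let $V=\{1,\dots,N\}$, $N\ge2$, be the set of agents. At time $k$ they use a random consensus matrix $A(k)$. Its nonzero off-diagonal entries define the communication graph $G(k)$.

*Assumption 2.1:*

- a) The matrices $A(k)$ are i.i.d. and take finitely many values, all symmetric and stochastic.
- b) All diagonal entries and all nonzero off-diagonal entries are at least $a>0$.
- c) The union of the graphs that occur with positive probability is connected.

Assumption 2.1 is in force throughout. It implies $a\le1/2$. By Gershgorin's theorem the eigenvalues of $A(k)$ lie in $[2a-1,1]$, so

$$I-A(k)^2\succeq 2a\,(I-A(k)).\tag{1}$$

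*Assumption 2.2 (Independent Local Updates):* We have $I-A(k)=\sum_\ell L_\ell(k)$, a finite sum of Laplacians of graphs with nonnegative weights. Each $L_\ell(k)$ has at most $q$ nonzero rows, and its law does not depend on $k$. All the $L_\ell(k)$ are mutually independent.

*Assumption 2.3 (Asynchronous Updates):* Assumption 2.2 holds with a single term in the sum.

Randomized gossip [2], in which the two ends of one random link average their values, satisfies Assumption 2.3 with $a=1/2$ and $q=2$. This holds on every connected graph and for all positive link probabilities. The modified broadcast protocol of [9] satisfies Assumption 2.3 with $q$ equal to the maximum degree plus one. Independent link failures with fixed link weights satisfy Assumption 2.2 with $q=2$.

### B. Performance Metrics

Let $P(k,s)=A(k-1)\cdots A(s)$, with $P(k,k)=I$, and let $\Phi(k,s)=P(k,s)-J$. We define $\eta_m$ and the *contraction time* $\tau$ by

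$$\eta_m=E[\|\Phi(m,0)\|],\qquad \tau=\min_{m\ge1}\frac{m}{1-\eta_m}.$$

The *relaxation time* $T_r$ is the reciprocal of the second smallest eigenvalue of $I-\bar A$, where $\bar A=E[A(k)]$. In particular,

$$I-\bar A\succeq (I-J)/T_r.\tag{2}$$

The *connectivity time* $T_c$ is the least $m$ for which $G(0)\cup\dots\cup G(m-1)$ is connected with probability at least $1/2$.

*Remark 2.1:* The analysis in [9] also uses $\rho_m=E[\|\Phi(m,0)\|^2]$. Since $\eta_m^2\le\rho_m\le\eta_m$, the minimum of $m/(1-\rho_m)$ lies in $[\tau/2,\tau]$. We work with the norm, which the error bounds require. For a nonsymmetric product it can exceed the second largest eigenvalue modulus.

## III. PRELIMINARY RESULTS

We first record the elementary bounds on $\tau$. We then show that a long enough product is the sum of a matrix with few large columns and a matrix with few large rows. Finally, we show that further consensus steps contract such matrices quickly.

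*Proposition 3.1:* If $\eta_m\ge1/2$, then $\tau\ge m/2$. Moreover,

$$\max\{T_r,\,T_c/3\}\le\tau\le 2+\frac{T_r}{a}\ln(4N).\tag{3}$$

*Proof:* The sequence $\eta_m$ is nonincreasing and submultiplicative. Let $\eta_m\ge1/2$. For $n\ge m$ we have $n/(1-\eta_n)\ge m$. For $n<m$, put $j=\lfloor m/n\rfloor\ge m/(2n)$. Then $1/2\le\eta_n^j\le e^{-j(1-\eta_n)}$, so $1-\eta_n\le 2n/m$. This proves the first claim.

A window with disconnected union has $\|\Phi\|=1$. Hence $\eta_{T_c-1}\ge1/2$, and $T_c\le2\tau+1\le3\tau$. If $T_r\ge1$, Jensen's inequality gives $\eta_m\ge\|\bar A^m-J\|\ge1-m/T_r$, so $\tau\ge T_r$. If $T_r<1$, this follows from $\tau\ge1$.

By (1) and (2), $E[\|\Phi(m,0)e_v\|^2]\le e^{-2am/T_r}$. Summing over $v$ gives $\eta_m^2\le Ne^{-2am/T_r}$. The choice $m=\lceil T_r\ln(4N)/(2a)\rceil$ yields the upper bound. ■

We say that a matrix *crosses* $S\subseteq V$ if it has a nonzero entry $(u,v)$ with $u\in S$ and $v\notin S$. Define

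$$w(S)=-\ln \Pr(A(k)\text{ does not cross }S)\in[0,\infty],$$

so that $w(V)=0$. The next lemma says that few sets are rarely crossed. Its proof adapts the random contraction argument for counting cuts [7].

*Lemma 3.1:* Under Assumption 2.2,

$$\sum_{\emptyset\ne S\subseteq V}e^{-3qT_cw(S)}\le8.\tag{4}$$

*Proof:* Let $c$ be the number of components of $G(0)\cup\dots\cup G(T_c-1)$, and let $\mathcal E_S$ be the event that $S$ is a union of components. Fix $S$ with $w=w(S)<\infty$. Then $\Pr(\mathcal E_S)=e^{-T_cw}$.

Let $p_\ell$ be the probability that $L_\ell(k)$ crosses $S$. Since $e^{-w}=\prod_\ell(1-p_\ell)$, we have $\sum_\ell p_\ell\le w$. The number $X$ of Laplacians in the window that cross $S$ therefore has mean at most $T_cw$. By Markov's inequality and the definition of $T_c$, with probability at least $1/4$ we have both $c=1$ and $X\le4T_cw$.

Replace each crossing Laplacian by an independent copy conditioned not to cross $S$. The new family has the law of the original one conditioned on $\mathcal E_S$. Each replacement increases the number of components by at most $q-1$. Hence

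$$E[1_{\mathcal E_S}2^{-c}]\ge \tfrac14e^{-T_cw}\,2^{-1-4(q-1)T_cw}\ge\tfrac18e^{-3qT_cw}.$$

There are $2^c$ unions of components, so the left-hand sides sum to at most one. ■

For the next two lemmas, fix $m\ge1$ and put

$$K=5/a,\qquad h(S)=\max\{|S|,\sqrt{m\,w(S)}\}.$$

For $B\subseteq V$, let $\Pi_B$ be the projection that sets the coordinates in $B$ to zero, and let

$$F_B=\Pi_BA(m-1)\Pi_B\cdots\Pi_BA(0)\Pi_B.$$

We show that a unit mass evolving under $F_B$ spreads out or is absorbed, except with very small probability. The proof uses the sorted-gap estimate of [12] within an argument of Nash type.

*Lemma 3.2:* Let $1\le\sigma<\infty$, and suppose that $h(S)\ge\sigma$ for every nonempty $S\subseteq V\setminus B$. Then, for every $u\in V$,

$$\Pr\left(\|F_Be_u\|^2>\frac{K}{\min\{\sigma,\sqrt m\}}\right)\le e^{-\sigma^2/5}.\tag{5}$$

*Proof:* Put $\sigma_*=\min\{\sigma,\sqrt m\}$ and $D=\sigma^2/m$. Let $x(0)=\Pi_Be_u$ and $x(k+1)=\Pi_BA(k)x(k)$. These vectors are nonnegative with sum at most one, and $\xi_k=\|x(k)\|^2$ is nonincreasing.

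Suppose that $\xi_k>K/\sigma_*$. Order the entries of $x(k)$ as $x_1\ge x_2\ge\dots\ge x_N$, and note that $x_1\ge\xi_k$. The number $n$ of entries larger than $\xi_k/2$ satisfies $1\le n\le2/\xi_k<\sigma$. For $j\le n$, let $U_j$ be the set of positions of the first $j$ entries. It is disjoint from $B$ and has size less than $\sigma$, so $w(U_j)\ge D$. In particular $U_n\ne V$, and so $n<N$.

The gaps $g_j=x_j-x_{j+1}$, $j\le n$, sum to at least $\xi_k/2$. By the Cauchy–Schwarz inequality, $\sum_{j\le n}g_j^2\ge\xi_k^3/8$. Define

$$\zeta_k=\frac{\sum_{j\le n}g_j^2\,1\{A(k)\text{ crosses }U_j\}}{\sum_{j\le n}g_j^2}.$$

The squared difference across a link is at least the sum of $g_j^2$ over the sets $U_j$ that separate its ends. Using (1), we obtain

$$\xi_k-\xi_{k+1}\ge2a\,x(k)'(I-A(k))x(k)\ge\frac{a^2}{4}\xi_k^3\zeta_k.$$

By convexity of $\xi\mapsto\xi^{-2}$,

$$\xi_{k+1}^{-2}\ge\xi_k^{-2}+\frac{a^2}{2}\zeta_k.\tag{6}$$

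When $\xi_k\le K/\sigma_*$, set $\zeta_k=1$. In all cases $\zeta_k\in[0,1]$, and its conditional mean given the past is at least $1-e^{-D}$. With $\mu=\max\{1,D\}$, convexity gives

$$E[e^{-\mu\zeta_k}\mid\text{past}]\le1-(1-e^{-\mu})(1-e^{-D})\le e^{-0.3D}.$$

Indeed, for $D\le1$ the subtracted product is at least $(1-e^{-1})^2D$, while for $D>1$ the middle expression is at most $2e^{-D}$.

On the event in (5), inequality (6) holds at every step, so $\sum_{k<m}\zeta_k\le0.08\,\sigma_*^2$. Since $\mu\sigma_*^2=\sigma^2$, Markov's inequality bounds the probability of this event by $e^{0.08\sigma^2-0.3\sigma^2}\le e^{-\sigma^2/5}$. ■

We measure the columns of a matrix $Y$ by

$$Z_R(Y)=\sum_{v:\,Ye_v\ne0}\exp\left(-\frac{R}{\|Ye_v\|^2}\right),\qquad R>0.$$

If $Z_R(Y)\le1$, then for $j\ge2$ the $j$th largest squared column norm is at most $R/\ln j$. Profiles of this kind also govern the norms of Gaussian matrices with unequal variances [19].

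The next lemma is the key step. We classify each trajectory of the mass by the set of smallest $h$ that it visits. If that set is visited in the first half of the window, we apply Lemma 3.2 to the second half. Otherwise we apply it to the first half, backward in time.

*Lemma 3.3:* Let Assumption 2.2 hold, let $m\ge30qT_c$, and put

$$\gamma=4+\sqrt{\frac{3qT_c\ln N}{m}}+\frac{\ln N}{\sqrt m},\qquad R=4K\gamma.\tag{7}$$

Then $P(2m,0)=Q_1+Q_2'$, where the matrices $Q_j$ are functions of $A(0),\dots,A(2m-1)$ that satisfy $\|Q_j\|\le1$ and $E[Z_R(Q_j)]\le1$.

*Proof:* List the nonempty subsets of $V$ in nondecreasing order of $h$, and stop when $V$ is reached. Call the list $S_1,\dots,S_p=V$, and let $\sigma_i=h(S_i)\le N$. Put $B_0=\emptyset$ and $B_i=S_1\cup\dots\cup S_i$. A nonempty set disjoint from $B_{i-1}$ is not among the first $i-1$ sets. Therefore Lemma 3.2 applies with $B=B_{i-1}$ and $\sigma=\sigma_i$. With $\beta=3qT_c/m\le1/10$, Lemma 3.1 gives

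$$\sum_ie^{-\beta\sigma_i^2}\le8.\tag{8}$$

Write $F_i=F_{B_i}$, and let $F_i^+$ be the same product formed from $A(m),\dots,A(2m-1)$. Both sequences are nonnegative, entrywise nonincreasing in $i$, and zero at $i=p$. Telescoping $F_i^+F_i$ gives $P(2m,0)=Q_1+Q_2'$, where

$$Q_1=\sum_{i=1}^pF_{i-1}^+(F_{i-1}-F_i),\qquad Q_2'=\sum_{i=1}^p(F_{i-1}^+-F_i^+)F_i.$$

Both matrices are nonnegative with row and column sums at most one, so their norms are at most one. Furthermore, $Q_2$ is entrywise at most $\sum_iF_{i-1}'(F_{i-1}^+-F_i^+)'$. This sum is the matrix $Q_1$ of the reversed sequence $A(2m-1),\dots,A(0)$, and has the same law as $Q_1$. Since $Z_R$ increases with the column norms, it suffices to treat $Q_1$.

Let $M_i=F_{i-1}-F_i$. Given the matrices, consider a Markov chain with successive transition matrices $A(0),\dots,A(m-1)$. The entry $[M_i]_{uv}$ is the probability that the chain started at $v$ avoids $B_{i-1}$, visits $S_i$, and ends at $u$. To visit $S_i$, the chain must start there or enter from outside. The counting measure is invariant, so

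$$\mathbb 1'M_i\mathbb 1\le|S_i|+\sum_{k<m}\ \sum_{u\in S_i,\,v\notin S_i}A_{uv}(k).$$

The inner sum is at most $|S_i|$, and is nonzero with probability at most $w(S_i)$. Hence

$$E[\mathbb 1'M_i\mathbb 1]\le|S_i|\,(1+m\,w(S_i))\le2\sigma_i^3.\tag{9}$$

The $v$th column of $Q_1$ is

$$y_v=\sum_{i,u}[M_i]_{uv}\,F_{i-1}^+e_u.$$

This is a convex combination, because $\sum_iM_i=P(m,0)$. Its coefficients are independent of the vectors $F_{i-1}^+e_u$, and these vectors have norm at most one.

Fix $1\le t\le\sqrt m$. Let $\epsilon_i=1$ if $\sigma_i<t$, and $\epsilon_i=e^{-\sigma_i^2/5}$ otherwise. The function $y\mapsto(\|y\|^2-K/t)_+$ is convex, so (5) and (9) give

$$E\Big[\sum_v(\|y_v\|^2-K/t)_+\Big]\le\sum_i2\sigma_i^3\epsilon_i.$$

Since $\sigma^3e^{-\sigma^2/10}\le13$ for all $\sigma\ge0$, in both cases we have $\sigma_i^3\epsilon_i\le13\,t^3e^{\beta t^2}e^{-\beta\sigma_i^2}$. By (8), the right-hand side above is at most $208\,t^3e^{\beta t^2}$.

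Let $n(t)$ be the number of $v$ with $\|y_v\|^2>2K/t$. As $K\ge10$, we obtain

$$E[n(t)]\le21\,t^4e^{\beta t^2}\le e^{4t+\beta t^2},\qquad1\le t\le\sqrt m.$$

We also have $n(t)\le N$. For $t\le\sqrt m$ we use $\min\{\beta t^2,\ln N\}\le t\sqrt{\beta\ln N}$. For $t>\sqrt m$ we use $\ln N\le t\ln N/\sqrt m$. It follows that $E[n(t)]\le e^{\gamma t}$ for all $t\ge1$. Finally, $n(t)=0$ for $t<1$, so

$$E[Z_R(Q_1)]=\int_1^\infty2\gamma e^{-2\gamma t}E[n(t)]\,dt\le2e^{-\gamma}\le1.\qquad■$$

The last lemma uses the matrix supermartingale method of [17], started from a weight adapted to the columns. We need the following consequence of Lieb's theorem [18, Cor. 3.3]: for a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$,

$$E[\operatorname{tr}\exp(H+X)]\le\operatorname{tr}\exp(H+\ln E[e^X]).\tag{10}$$

We also use the monotonicity of the matrix logarithm and of $\operatorname{tr}\exp$ in the semidefinite order.

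*Lemma 3.4:* Let Assumption 2.2 hold, and let $Y$ be a deterministic $N\times N$ matrix with $\|Y\|\le1$. For all $R>0$ and $m\ge1$,

$$E[\|Y\Phi(m,0)\|^2]=E[\|Y\Phi(m,0)'\|^2]\le\frac{6qT_r}{am}\big(R+1+Z_R(Y)\big).\tag{11}$$

*Proof:* The equality follows by reversing time. Write $Z=Z_R(Y)$ and $R_1=R+1+Z$. For each nonzero column $y_v$ of $Y$, let $\hat y_v=y_v/\|y_v\|$ and $\pi_v=\exp(-R/\|y_v\|^2)$. Define

$$\Gamma=\frac{1}{e(1+Z)}\Big(\frac IN+\sum_v\pi_v\hat y_v\hat y_v'\Big),\qquad\Psi=-\ln\Gamma.$$

Then $\operatorname{tr}e^{-\Psi}=1/e$ and $\Psi\succeq I$. Keeping only the $v$th term of the sum and using the monotonicity of the logarithm, we find

$$y_v'\Psi y_v\le\|y_v\|^2\ln\frac{e(1+Z)}{\pi_v}\le R_1.$$

Let $Y_k=YA(0)\cdots A(k-1)$. Its columns are convex combinations of those of $Y$, so they satisfy the same bound. By (1), the matrices $\Sigma_k=Y_k(I-J)Y_k'$ obey

$$\Sigma_k-\Sigma_{k+1}=Y_k(I-A(k)^2)Y_k'\succeq2a\,Y_k(I-A(k))Y_k'.\tag{12}$$

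In particular $0\preceq\Sigma_m\preceq\Sigma_k\preceq I$ for $k\le m$. We must bound $E[\|\Sigma_m\|]=E[\|Y\Phi(m,0)'\|^2]$.

Reveal the Laplacians in lexicographic order of $(k,\ell)$. Put

$$X_{k\ell}=\Psi^{1/2}Y_kL_\ell(k)Y_k'\Psi^{1/2},$$

and let $\bar X_{k\ell}$ be its conditional mean given the earlier Laplacians. We have $0\preceq L_\ell(k)\preceq I-A(k)\preceq2I$, and $L_\ell(k)$ is supported on at most $q$ coordinates. Hence $X_{k\ell}\succeq0$ and $\operatorname{tr}X_{k\ell}\le b$, where $b=2qR_1\ge1$. Since $e^{-x}\le1-x/(2b)$ on $[0,b]$,

$$\ln E[e^{-X_{k\ell}}\mid\text{past}]\preceq-\bar X_{k\ell}/(2b).$$

Applying (10) conditionally, one term at a time, we obtain $E[\operatorname{tr}e^{\Xi}]\le\operatorname{tr}e^{-\Psi}\le1$, where

$$\Xi=-\Psi+\sum_{k<m}\sum_\ell\Big(\frac{\bar X_{k\ell}}{2b}-X_{k\ell}\Big).$$

The variable $\Lambda=\lambda_{\max}(\Xi)_+\le\operatorname{tr}e^\Xi$ therefore has mean at most one, and $\Xi\preceq\Lambda\Psi$. Multiplying on both sides by $\Psi^{-1/2}$ and summing (12), we get

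$$\frac1{2b}\sum_{k<m}Y_k(I-\bar A)Y_k'\preceq\Big(1+\Lambda+\frac1{2a}\Big)I.$$

By (2), the left-hand side dominates $m\Sigma_m/(2bT_r)$. Since $2+1/(2a)\le3/(2a)$, it follows that $E[\|\Sigma_m\|]\le3bT_r/(am)$, which is (11). ■

## IV. MAIN RESULTS—BOUNDS ON THE CONTRACTION TIME

We first combine the preceding lemmas into an upper bound, and then construct networks that attain it. Define

$$T_*=T_r+T_c+(T_r^2T_c\ln N)^{1/3}+(T_r\ln N)^{2/3}.$$

*Theorem 4.1:* Under Assumptions 2.1 and 2.2,

$$\tau\le10^5\,\frac{q}{a^2}\,T_*.\tag{13}$$

*Proof:* Let $c=12096\,q/a^2$ and $m=\lceil cT_*\rceil$, so that $m\ge30qT_c$. We have

$$\Phi(4m,0)=\Phi(4m,3m)\,P(3m,m)\,\Phi(m,0).$$

Splitting the middle factor by Lemma 3.3 gives

$$\|\Phi(4m,0)\|\le\|Q_1\Phi(m,0)\|+\|Q_2\Phi(4m,3m)'\|.$$

The matrices $Q_1,Q_2$ are independent of the outer factors. We condition on them and apply Lemma 3.4 with $R=20\gamma/a$, as in (7). Since $R+2\le21\gamma/a$,

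$$\eta_{4m}^2\le4\cdot\frac{6qT_r}{am}(R+2)\le\frac{504\,q}{a^2}\cdot\frac{T_r\gamma}{m}.$$

Because $m\ge cT_*$ and $c\ge3q$,

$$\frac{T_r\gamma}{m}=\frac{4T_r}{m}+\frac{\sqrt{3qT_r^2T_c\ln N}}{m^{3/2}}+\frac{T_r\ln N}{m^{3/2}}\le\frac6c.$$

Thus $\eta_{4m}\le1/2$ and $\tau\le8m$, which implies (13). ■

For the examples, let $N$ be even and place the agents on a ring with Laplacian $\mathcal L_C$. There is a constant $\lambda_0>0$ such that, for all large even $N$, some 3-regular graph on $V$ has a Laplacian $\mathcal L_H$ with second smallest eigenvalue at least $\lambda_0$ [5]. We fix such a graph and call its links *shortcuts*. A shortcut parallel to a ring link is treated as a separate link. For $N^{-2}\le\theta\le1/2$, consider three models.

- **a) Gossip.** At each step, a uniformly chosen shortcut is used with probability $\theta$, and a uniformly chosen ring link otherwise. Its two ends average their values.
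- **b) Independent failures.** All ring links are used at every step. Each shortcut is used independently with probability $\theta$. Every link in use has weight $1/6$.
- **c) Regional outages.** Let $m_0=\lfloor\frac12\log_2N\rfloor$, and divide the ring into arcs of $\lceil4\sqrt{m_0}\rceil$ nodes, with at most one shorter arc. At each step, each arc is independently *up* with probability $1/2$. A shortcut is used when the arcs containing its ends are up. Ring links and weights are as in b).

All three models satisfy Assumption 2.1 with $a=1/6$. Model a) satisfies Assumption 2.3 and model b) satisfies Assumption 2.2, both with $q=2$.

*Theorem 4.2:* For large even $N$, uniformly in $\theta$, the three times have the following orders.

| Model | $T_r$ | $T_c$ | $\tau$ |
|---|---|---|---|
| a) | $N/\theta$ | $N\ln N$ | $N/\theta+N\ln N+N(\theta^{-1}\ln N)^{2/3}$ |
| b) | $1/\theta$ | $1$ | $1/\theta+(\theta^{-1}\ln N)^{2/3}$ |
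| c) | $1$ | $1$ | $\ln N$ |

In particular, $\tau\asymp T_*$ in models a) and b).

*Proof:* We use the following consequence of Chebyshev's inequality. If events $\mathcal E_j$ have pairwise nonpositive correlations, then

$$\Pr(\text{no }\mathcal E_j\text{ occurs})\le\Big(\sum_j\Pr(\mathcal E_j)\Big)^{-1}.\tag{14}$$

Let $\nu=N$ in model a), and $\nu=1$ otherwise.

We begin with $T_r$. In a) and b), $I-\bar A=b_1\mathcal L_C+b_2\mathcal L_H$ with $b_1\asymp1/\nu$ and $b_2\asymp\theta/\nu$. Expansion gives $1/T_r\ge\lambda_0b_2$. Testing on the first nonconstant Fourier mode of the ring gives $1/T_r\le4\pi^2b_1/N^2+6b_2$. Hence $T_r\asymp\nu/\theta$. In c), $\mathcal L_H/24\preceq I-\bar A\preceq2I$, so $T_r\asymp1$.

In b) and c), $T_c=1$. In a), a union bound over the ring links gives $T_c\le\lceil2N\ln(2N)\rceil$. For the reverse bound, choose at least $N/6$ pairwise nonadjacent nodes. Each is active with probability $2/N$ per step, and so remains isolated for $\lfloor N\ln N/8\rfloor$ steps with probability at least $N^{-1/2}$. No step activates two of them, so these events have nonpositive correlations. By (14), $T_c\asymp N\ln N$.

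The upper bounds on $\tau$ now follow from Theorem 4.1 in a) and b), and from (3) in c). The lower bounds of order $T_r$ and $T_c$ follow from (3). If $\theta<(\ln N)^{-2}$, then $\nu/\theta\ge\nu(\theta^{-1}\ln N)^{2/3}$, and a) and b) are complete. We may therefore assume $\theta\ge(\ln N)^{-2}$. Set

$$m=\left\lfloor\nu\Big(\frac{\ln N}{60\,\theta}\Big)^{2/3}\right\rfloor\ \text{ in a) and b)},\qquad m=m_0\ \text{ in c)}.$$

By Proposition 3.1, it remains to prove that $\eta_m\ge1/2$.

Let $r=\lceil4\sqrt{m/\nu}\rceil$. For large $N$ we have $r\le5\sqrt{m/\nu}\le5\ln N$. Take $\lfloor N/r\rfloor$ disjoint arcs of $r$ nodes, using in c) the arcs of the model. Call an arc *silent* if no shortcut incident to it is used during the first $m$ steps.

At most $3r$ shortcuts meet an arc. In a) and b), an arc is therefore silent with probability at least

$$e^{-6\theta rm/\nu}\ge e^{-30\theta(m/\nu)^{3/2}}\ge N^{-1/2}.$$

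We can greedily select at least $\lfloor N/r\rfloor/(3r+1)$ arcs, no two of which are joined by a shortcut. Their silence events have nonpositive correlations in a) and are independent in b). In c), the arcs are independently down throughout the window, each with probability $2^{-m}\ge N^{-1/2}$. In all three models, (14) shows that a silent arc exists with probability $1-o(1)$.

Condition on the record $\mathcal H$ of the shortcuts used at each step, and suppose that an arc $W$ is silent. The matrices $A(k)$ are conditionally independent. The $W\times W$ block of $E[A(k)\mid\mathcal H]$ is $I-c_kL_W$, where $L_W$ is tridiagonal with entries $(-1,2,-1)$. Here $c_k\in\{0,1/(2N)\}$ in a) and $c_k=1/6$ otherwise, so $c_k\le1/(2\nu)$.

Let $x$ be the unit vector supported on $W$ with entries proportional to $\sin(\pi j/(r+1))$, $j=1,\dots,r$. It is an eigenvector of $L_W$ with eigenvalue at most $\pi^2/r^2$. All entries of $x$ and of the $A(k)$ are nonnegative, so restricting each factor to $W$ can only decrease $x'P(m,0)x$. Consequently,

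$$E[x'P(m,0)x\mid\mathcal H]\ge\Big(1-\frac{\pi^2}{2\nu r^2}\Big)^m\ge1-\frac{\pi^2}{32}.$$

Since $x'Jx\le r/N$, we conclude that for large $N$

$$\eta_m\ge(1-o(1))\Big(1-\frac{\pi^2}{32}-\frac rN\Big)\ge\frac12.\qquad■$$

We can now answer the question posed in the Introduction.

*Corollary 4.1:* Fix $0<a\le1/6$ and $q\ge2$, and let $N\to\infty$ through even values. The supremum of $\tau/\max\{T_r,T_c\}$ over models with $N$ agents has order

- a) $(\ln N)^{1/3}$ under Assumptions 2.1 and 2.3;
- b) $(\ln N)^{2/3}$ under Assumptions 2.1 and 2.2;
- c) $\ln N$ under Assumption 2.1 alone.

*Proof:* The upper bounds in b) and c) follow from (13) and (3). Under Assumption 2.3, a step reduces the number of components of the union by at most $q-1$. Hence $T_c\ge(N-1)/(q-1)\ge(\ln N)/q$. The fourth term of $T_*$ is then at most $q^{1/3}$ times the third, and (13) gives the upper bound in a). The lower bounds follow from Theorem 4.2, with $\theta=1/\ln N$ in model a) and $\theta=1/2$ in model b). ■

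### A. Discussion of the Results

Under Assumption 2.3, with $a$ and $q$ fixed, the results give the order of $\tau$ for every network outside a narrow range:

$$\tau\asymp T_r\ \text{ if }\ T_c\le\frac{T_r}{\ln N},\qquad\qquad\tau\asymp T_c\ \text{ if }\ T_c\ge T_r\sqrt{\ln N}.$$

Model a) shows that neither threshold can be improved in order. As an illustration, both protocols simulated on the ring in [9] have $T_r\asymp N^3$ and $T_c=O(N\ln N)$, so $\tau\asymp N^3$.

The results also show how reliable connectivity is as a design criterion. Under the same assumptions, suppose that a distribution minimizes $\max\{T_r,T_c\}$ within a given family. It then minimizes $\tau$ within that family up to a factor $O((\ln N)^{1/3})$. With correlated failures the two times carry less information: in model c) every graph is connected and the mean matrix has a constant spectral gap, yet the logarithm in (3) is attained.

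In the intermediate range, (13) is a sharp worst-case bound, and we do not claim that every network attains it. We have not optimized the numerical constant or the dependence on $a$ and $q$.

## V. APPLICATION—UNIFORM ERROR BOUNDS FOR THE SUBGRADIENT METHOD

Suppose that the agents minimize $f=\sum_if_i$, with each $f_i:\mathbb R^n\to\mathbb R$ convex, by the iteration of [14],

$$x_i(k+1)=\sum_jA_{ij}(k)x_j(k)-\alpha d_i(k),\qquad d_i(k)\in\partial f_i(x_i(k)),$$

started from a common point $x_0$. Let $\bar x(k)$ be the average of the estimates. Stack the vectors $x_i(k)-\bar x(k)$ into $\mathbf z(k)$, and the subgradients into $\mathbf d(k)$. Then

$$\mathbf z(k)=-\alpha\sum_{s=0}^{k-1}(\Phi(k,s+1)\otimes I)\,\mathbf d(s).\tag{15}$$

We first show that $\tau$ is, up to a factor of four, the expected worst-case gain of this linear system.

*Proposition 5.1:* Let $g_k$ be the maximum of $\|\mathbf z(k)\|/\alpha$ in (15) over arbitrary inputs with $\|\mathbf d(s)\|\le1$. Then $E[g_k]\le\tau$ for all $k$, and $E[g_k]\ge\tau/4$ for $k\ge2\tau+1$.

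*Proof:* For every $m$, we have $E[g_k]\le\sum_{j\ge0}\eta_m^{\lfloor j/m\rfloor}=m/(1-\eta_m)$. For the lower bound, duality gives

$$g_k\ge\max_{\|y\|=1}\sum_{s=1}^{k}\|\Phi(k,s)'y\|,$$

and the summands are nondecreasing in $s$. Let $m$ be the least integer with $\eta_m\le1/2$. Then $\tau\le2m$, and $m\le2\tau+1\le k$ by Proposition 3.1. Keeping the last $m$ summands gives $E[g_k]\ge m\,\eta_{m-1}\ge m/2\ge\tau/4$. ■

Combining this with the argument of [9, Cor. 4.1] gives a guarantee in which one realization of the graphs serves all cost functions.

*Corollary 5.1:* Let Assumptions 2.1 and 2.2 hold. The variable $\Delta_k=k^{-1}\sum_{s<k}g_s$ depends only on the consensus matrices, and $E[\Delta_k]\le10^5qa^{-2}T_*$. For all convex $f_i$ with subgradients bounded in norm by $\varphi$ whose sum has a minimizer $x^*$, the time averages $\hat x_i(k)=k^{-1}\sum_{s<k}x_i(s)$ satisfy

$$f(\hat x_i(k))-f(x^*)\le\frac{N\|x_0-x^*\|^2}{2\alpha k}+\frac{N\alpha\varphi^2}{2}+3\alpha\varphi^2N^{3/2}\Delta_k.\tag{16}$$

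*Proof:* The bound on $E[\Delta_k]$ follows from Proposition 5.1 and Theorem 4.1. The average evolves as $\bar x(s+1)=\bar x(s)-(\alpha/N)\sum_jd_j(s)$. The subgradient inequality and the Lipschitz property give

$$d_j(s)'(\bar x(s)-x^*)\ge f_j(\bar x(s))-f_j(x^*)-2\varphi\|\mathbf z(s)\|.$$

Therefore

$$\|\bar x(s+1)-x^*\|^2\le\|\bar x(s)-x^*\|^2-\frac{2\alpha}{N}\big(f(\bar x(s))-f(x^*)\big)+4\alpha\varphi\|\mathbf z(s)\|+\alpha^2\varphi^2.$$

We also have $f(x_i(s))\le f(\bar x(s))+N\varphi\|\mathbf z(s)\|$ and $\|\mathbf z(s)\|\le\alpha\varphi\sqrt N g_s$. Summing over $s<k$ and using convexity yields (16). ■

Inequality (16) remains valid when the costs are chosen after the communication schedule is known. For costs fixed in advance, mean-square analyses such as [8] involve $T_r$ alone, and we do not claim that $\tau$ is a lower bound on the optimization error.

## VI. CONCLUSION

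We compared the contraction time of i.i.d. symmetric consensus matrices, with weights bounded below, to the larger of the relaxation and connectivity times. The worst-case ratio has order $(\ln N)^{1/3}$ for asynchronous updates of bounded size, $(\ln N)^{2/3}$ for independent updates of bounded size, and $\ln N$ in general. A ring with shortcuts attains all three orders. The contraction time also equals, within a factor of four, the expected worst-case gain of the disagreement dynamics over long horizons. It therefore yields error bounds for the subgradient method that are uniform over costs with bounded subgradients.
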